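\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\veps}{\varepsilon}
\newcommand{\HS}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\OP}[1]{\lVert #1\rVert_{\mathrm{op}}}

\begin{document}
\title{Finite Sample Testing on Quadratic Form Statistics under Arbitrary
Serial Dependence with Application to Autocorrelation at a Single Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
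A test for autocorrelation at one lag should keep its level whatever happens
at the other lags. Randomization tests have a finite sample guarantee only
under a white noise null, and the usual robust tests are asymptotic and assume
weak dependence. In this work, we first prove that no choice of group can
close this gap: a transformation that preserves every Gaussian null
distribution also preserves the alternatives. We then close it by other
means. For the mean of any quadratic form, we give a closed form confidence
interval with finite sample coverage for every mean zero stationary Gaussian
process. No mixing, spectral density or ergodicity is assumed. The interval
is nevertheless asymptotically as short as the one that uses the true
Bartlett variance whenever the autocovariances are square summable. It
attains the optimal rate for fractional noise with strong long memory, and it
shrinks to a point for every ergodic process. Matching lower bounds show
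that, for a sample of size $N$, this robustness is free at significance
levels above $N^{-1/4}$ and can rule out all power at levels below
$N^{-1/2}$. Lastly, the finite sample guarantee extends to all linear filters
of rotatable noise, whereas under exchangeable or reflectable noise no valid
test has power against any regular Gaussian alternative.
\end{abstract}

\section{Introduction}

When a sample autocorrelation function shows a peak at lag $h$, the analyst
usually wants to conclude that the series is correlated at that lag. It is
seldom news that the series is not white noise. The hypothesis of interest is
\begin{equation}\label{hyp}
  H_0: K(h):=\operatorname{cov}(X_t,X_{t+h})=0,
\end{equation}
with the autocovariances at all other lags as nuisance parameters.

\cite{BK} take \eqref{hyp} as their target. They compare the quadratic form
$\sum_tX_tX_{t+h}$ with its values under random rotations, permutations or
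reflections of the data, derive closed form p-values, and use them to look
for an eleven year lag in solar data that are also correlated at short lags.
Their calibration is derived under white noise, and it does not carry over to
the rest of \eqref{hyp}. They also ask which symmetry group best suits a
given test. Two questions thus remain. Is there a closed form test of
\eqref{hyp} itself that is valid in finite samples without giving up power?
Which symmetry, if any, makes such a test possible?

There is reason to doubt that such a test exists. The variance of a sample
autocovariance depends on the entire spectral measure, and the ergodic
theorem has no uniform rate. For the related problem of inference on a mean
or a fixed design regression, variance estimation is ill-posed
\citep{POT2002}, and the standard autocorrelation robust tests can have size
one even for Gaussian AR(1) errors \citep{PP2016}.

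In this article, we show that the test exists. Our main result,
Theorem~\ref{thm:main}, concerns $T=\sum_{t=1}^nZ_t^\top QZ_t$, where $Z_t$
is an arbitrary mean zero stationary Gaussian process in $\R^d$. It gives an
explicit function $\hat\sigma_\alpha$ of the data such that
$$
  \P\left(|T-\E T|>z_\alpha\hat\sigma_\alpha\right)\le\alpha ,
$$
where $z_\alpha$ is the usual two-sided normal critical value. By
Theorem~\ref{thm:length}, $\hat\sigma_\alpha^2/\Var T\to1$ whenever the
autocovariances are square summable and the limiting variance is positive.
Hence, validity under every form of Gaussian dependence costs nothing to
first order. Autocovariances, autocorrelations, the covariance between two
dependent series and the slope of one on the other are all covered. The
remaining theorems show that a randomization test cannot achieve this, that
the dependence of $\hat\sigma_\alpha$ on $\alpha$ is essentially optimal, and
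that rotatability is the only one of the three symmetries of the noise that
suffices.

Our construction treats the same quadratic form at distant lags as replicates
of $T$. Time shifts were used by \cite{HARRIS} and \cite{YUAN} to obtain
finite sample tests of full independence between two series, and
\cite{SUBBA} used frequency shifts to estimate variances asymptotically. What
we add is that suitably weighted shifts overestimate $\Var T$ in expectation
under any Gaussian dependence, and that the maximum of the periodogram
controls the remaining error. The resulting bound resembles an empirical
Bernstein inequality \citep{MAURER}. Confidence intervals that need no prior
bound on dependence were obtained for finite reversible Markov chains by
\cite{HSU}.

\begin{remark}[Computation and Constants]
The statistic $\hat\sigma_\alpha$ needs no simulation and has no tuning
parameter. It is computed from $O(\log n)$ fast Fourier transforms and the
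maximum of the periodogram. Its numerical constant is explicit but large, so
the test as stated is informative only for very long series. We have not
optimized this constant. Theorem~\ref{thm:floor} shows that some loss in
short series is unavoidable.
\end{remark}

\section{Quadratic Forms of Stationary Series}
\label{sec:quad}

\subsection{Single Lag Autocorrelation Statistics}

Let $\{Z_t\}_{t\in\mathbb Z}$ be a mean zero stationary Gaussian process in
$\R^d$ with $\gamma(k)=\E Z_{t+k}Z_t^\top$. We observe $Z_1,\ldots,Z_n$,
whose joint covariance matrix is $\Gamma$, and we write $\Lambda=\OP\Gamma$.
For a symmetric matrix $Q$, scaled so that $\HS Q\le1$, let
$$
  T=\sum_{t=1}^nZ_t^\top QZ_t,\qquad
  \theta=\E Z_1^\top QZ_1,\qquad
  \sigma_\ell^2=\Var\sum_{t=1}^\ell Z_t^\top QZ_t,\qquad \sigma=\sigma_n .
$$
Throughout, $z_\alpha=\Phi^{-1}(1-\alpha/2)$, and $\int$ without limits
denotes the average over $\lambda\in[-\pi,\pi]$.

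For a mean zero scalar series $X_1,\ldots,X_N$ with autocovariance $K$ and
autocorrelation $\eta(h)=K(h)/K(0)$, we take
\begin{equation}\label{eqn:embed}
  n=N-h,\qquad Z_t=\begin{pmatrix}X_t\\X_{t+h}\end{pmatrix},\qquad
  Q_r=\frac12\begin{pmatrix}-r&1\\1&-r\end{pmatrix},\quad r\in[-1,1].
\end{equation}
Then $\theta=K(h)-rK(0)$, so $\theta=0$ says that $\eta(h)=r$. The covariance
matrix of $X=(X_1,\ldots,X_N)^\top$ is denoted by $\Sigma$. We call a mean
zero stationary Gaussian law \emph{regular} if $\Sigma$ is nonsingular. The
mean zero assumption cannot be replaced by centering: adding a Gaussian
random constant to the series changes $K(h)$ but not the centered data.

Classical inference rests on the formula of \cite{BARTLETT} for the
asymptotic variance of $\sqrt N\hat\eta_h$, where $\hat\eta_h$ is the sample
autocorrelation:
\begin{equation}\label{eqn:bartlett}
  v_h=\sum_{k\ge1}\{\eta(k+h)+\eta(k-h)-2\eta(h)\eta(k)\}^2 .
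\end{equation}
White noise has $v_h=1$. However, $X_t=\phi X_{t-3h}+\veps_t$ also satisfies
\eqref{hyp}, and it has $v_h=(1+\phi^2)/(1-\phi^2)$. A test that compares
$\sqrt N|\hat\eta_h|$ with a white noise critical value therefore has
limiting rejection probabilities arbitrarily close to one under \eqref{hyp}.

Several remedies are known. \cite{LOBATO} self-normalizes, and \cite{RT}
studentize the permutation test, which is then exact for iid data and
asymptotically valid under moment and mixing conditions. Simultaneous
inference over lags is developed by \cite{XW}, \cite{ZPP} and \cite{HPZ}.
Under serial dependence, these guarantees are asymptotic and assume that the
dependence is weak. \cite{AK} give finite sample bounds on the normal
approximation, in terms of features of the unknown process.

\subsection{Invariance under the Single Lag Null}

A randomization test needs a group of transformations that preserve the
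distribution of the data under the null \citep[Section~15.2]{LR}. One might
hope that some group smaller than $SO(N)$, or some nonlinear group, does this
for \eqref{hyp}. The next theorem rules this out. Let $J$ denote time
reversal, $(Jx)_t=x_{N+1-t}$.

\begin{theorem}\label{thm:nogroup}
Let $N\ge4$ and $1\le h<N$. Let $\pi:\R^N\to\R^N$ be a Borel bijection that
preserves every regular Gaussian law with $K(h)=0$. Then
$\pi(x)\in\{\pm x,\pm Jx\}$ for almost every $x$, and $\pi$ preserves every
regular Gaussian law. Consequently, a level $\alpha$ randomization test based
on a group of such maps has power at most $\alpha$ against every regular
Gaussian alternative.
\end{theorem}

For iid samples, \cite{DZ} obtain results of this kind for nulls such as that
of mean zero.

\section{Shift Replicate Testing}
\label{sec:shift}

\subsection{Variance Bound}

In place of transforming the data, we shift one argument of the quadratic
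form. For a window length $\ell$ and a lag $k$, define
$$
  B_{\ell,k}=\sum_{t=1}^{\ell}Z_t^\top QZ_{t+k}.
$$
Under weak dependence and for large $k$, this has about half the variance of
$B_{\ell,0}$. In general, that can fail at any given lag, but it survives as
a lower bound after averaging with Fej\'er weights.

Let $n\ge512$, and let $\mathcal M$ be the set of powers of two in
$[256,n/2]$. For $m\in\mathcal M$, $L=\log_2m$ and $\ell\le n-m$, set
$$
  R_{\ell,m}^2=\sum_{k=L}^{m-1}w_kB_{\ell,k}^2,
  \qquad w_k=\frac{4(m-k)}{m(m-4L)} .
$$
The first few lags are omitted because they carry the signal.

\begin{lemma}\label{lem:shift}
For every mean zero stationary Gaussian process,
$\rho^2:=\E R_{\ell,m}^2$ satisfies
$$
  \rho\ge\sigma_\ell
  \qquad\text{and}\qquad
  \E(R_{\ell,m}-\rho)^2\le49\Lambda^2n/m .
$$
\end{lemma}

A window of length $n$ cannot be shifted inside the sample. Since
$\sigma\le\sigma_{n-m}+\sigma_m$, we use
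$$
  S_m=R_{n-m,m}+R_{m,m}
$$
as a conservative estimate of $\sigma$.

\subsection{Periodogram Correction}

The error of $S_m$ and the departure of $T$ from normality are both governed
by the unknown number $\Lambda$. Its observable counterpart is the maximum of
the periodogram,
$$
  M=\max_\lambda I(\lambda),\qquad
  I(\lambda)=\frac1n\Big\lVert\sum_{t=1}^nZ_te^{-it\lambda}\Big\rVert^2 .
$$
In general, $\Lambda$ cannot be estimated consistently. However, $M$ can fall
far below it only if one particular Gaussian coordinate is small. Write the
stacked data as $\Gamma^{1/2}G$ with $G$ standard normal in $\R^{nd}$.

\begin{lemma}\label{lem:period}
There is a nonrandom unit vector $u\in\R^{nd}$ such that
$M\ge\Lambda\langle u,G\rangle^2/4$.
\end{lemma}

Combining the two lemmas leads to our main theorem.

\begin{theorem}\label{thm:main}
Let $n\ge512$ and $0<\alpha\le1/4$, and define
\begin{equation}\label{eqn:main}
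  \hat\sigma_\alpha=\min_{m\in\mathcal M}
  \left\{\Big(1+\frac mn\Big)S_m+
  \frac{1000}{\alpha^2}\Big(\frac nm\Big)^3M\right\}.
\end{equation}
Then, for every $d$, every symmetric $Q$ with $\HS Q\le1$, and every mean
zero stationary Gaussian process in $\R^d$,
$$
  \P\left(|T-n\theta|>z_\alpha\hat\sigma_\alpha\right)\le\alpha .
$$
\end{theorem}

Thus $(T\pm z_\alpha\hat\sigma_\alpha)/n$ is a confidence interval for
$\theta$. As $z_\alpha\hat\sigma_\alpha$ decreases in $\alpha$, a valid
p-value for $\theta=0$ is the infimum of those $\alpha\le1/4$ for which
$|T|>z_\alpha\hat\sigma_\alpha$, or one if there are none.

With \eqref{eqn:embed} and $r=0$, this is a test of \eqref{hyp}, and
inverting over $r$ gives a confidence set for $\eta(h)$. For two jointly
stationary Gaussian series, the choice $Z_t=(X_t,Y_t-\beta X_t)^\top$ and
$Q=Q_0$ tests whether $\beta$ is the population regression slope. In
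particular, $\beta=0$ gives a test of zero correlation that allows any
autocorrelation in either series and any cross-correlation at other lags.

\subsubsection{Length and Local Power}

\begin{theorem}\label{thm:length}
Let $0<\alpha\le1/4$.
\begin{enumerate}
\item[(a)] For every mean zero stationary Gaussian process,
$\E\hat\sigma_\alpha\le C\alpha^{-2}\sqrt d\,\HS\Gamma$ with $C$ an absolute
constant.
\item[(b)] Fix $d$ and $\alpha$, and let the process and the matrix depend on
$n$. Suppose that $Q_n\to Q$ and $\sum_k\HS{\gamma_n(k)-\gamma(k)}^2\to0$,
where $\sum_k\HS{\gamma(k)}^2<\infty$ and
$$
  \omega^2:=2\sum_{k\in\mathbb Z}\tr\{Q\gamma(k)Q\gamma(k)^\top\}>0 .
$$
Then $\hat\sigma_\alpha/\sqrt n\to\omega$ in probability, and
$(T-n\theta_n)/\sqrt n\to\mathcal N(0,\omega^2)$ in distribution.
\end{enumerate}
\end{theorem}

We have $\HS\Gamma^2/n^2\le n^{-1}\sum_{|k|<n}\HS{\gamma(k)}^2$. By Wiener's
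lemma, this tends to zero if the spectral measure has no atoms, which for a
Gaussian process is equivalent to ergodicity. So by (a), the interval shrinks
to a point for every ergodic process, however slowly its dependence decays.

In the setting \eqref{eqn:embed} with $r=\eta(h)$, the ratio
$\omega^2/K(0)^2$ is Bartlett's $v_h$. By (b), against alternatives with
autocorrelation $r+\delta n^{-1/2}$ at lag $h$, the power tends to
$$
  \P\left(|\mathcal N(\delta v_h^{-1/2},1)|>z_\alpha\right).
$$
This is the power of the test that knows \eqref{eqn:bartlett}. Near white
noise, it is also the limiting power of the exact two-sided rotation test of
\cite{BK}. Enlarging their null from white noise to all Gaussian processes
satisfying \eqref{hyp} therefore loses no local power.

\subsubsection{Smallest Attainable p-values}

The factor $\alpha^{-2}$ in \eqref{eqn:main} is much larger than the
logarithm found in concentration inequalities. It is needed because a
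sinusoid with a Gaussian amplitude can cancel $K(h)$ and yet be too faint to
see in the observed path.

\begin{theorem}\label{thm:floor}
Let $1\le h<N$, and let $X$ have a regular Gaussian law with
$\Sigma\succeq cI$, $c>0$.
\begin{enumerate}
\item[(a)] If a test of \eqref{hyp} has level $\alpha$ over all regular
Gaussian laws, then its power at $X$ is at most
$\alpha\{1+N|K(h)|/(2c)\}$. If $h$ is odd or $K(h)<0$, its power is at most
$\alpha\{1+N|K(h)|/c\}^{1/2}$.
\item[(b)] If an interval for $K(h)$ has coverage at least $1-\alpha\ge3/4$
over all regular Gaussian laws, then at $X$, with probability at least $1/4$,
its length is at least $(6\alpha^2\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$.
\end{enumerate}
Both statements remain true if validity is required only for Gaussian finite
moving averages.
\end{theorem}

The theorem locates the levels at which robustness stops being free.

\begin{corollary}\label{cor:phase}
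Fix $h$ and a Gaussian process whose spectral density is bounded away from
zero and infinity. Let $\alpha=N^{-a}$ with $a>0$, and consider the interval
for $K(h)$ from Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $a<1/4$, its length is
$\{2+o_\P(1)\}z_\alpha\omega/\sqrt N$.
\item[(b)] If $a>1/4$, its expected length is $N^{2a-1+o(1)}$, and no valid
interval has a smaller exponent.
\item[(c)] Suppose that $K(h)\ne0$. If $a<1/2$, our test of \eqref{hyp} has
power tending to one. If $a>1/2$, and $h$ is odd or $K(h)<0$, every valid
test has power tending to zero.
\end{enumerate}
\end{corollary}

In particular, exponentially small p-values are available against white noise
but not against \eqref{hyp}.

Theorem~\ref{thm:floor} also settles the rate under strong long memory. For
fractionally integrated noise with parameter $\nu\in(1/4,1/2)$, we have
$K(k)\asymp k^{2\nu-1}$, and \eqref{eqn:bartlett} diverges. At a fixed level,
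Theorem~\ref{thm:length}(a) gives expected length $O(N^{2\nu-1})$. The
quantity $(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$ is the variance of the
best linear unbiased estimator of a mean, which has exact order $N^{2\nu-1}$
\citep{ADEN}. Hence, our interval attains the optimal rate without knowledge
of $\nu$.

\subsection{Simultaneous Testing of All Lags}

By Corollary~\ref{cor:phase}, a Bonferroni correction becomes costly beyond
about $N^{1/4}$ lags. This cost is avoidable, because a hidden sinusoid is
one event shared by all lags. For a scalar series, let
$$
  T_h=\sum_{t=1}^{N-h}X_tX_{t+h},\qquad
  D^2=\frac1N\sum_{|k|<N}T_{|k|}^2,
$$
and let $M_X$ be the maximum of the periodogram of $X_1,\ldots,X_N$.

\begin{proposition}\label{prop:band}
Let $\alpha\in(0,1)$ and $x=\log(6N/\alpha)$. For every mean zero stationary
Gaussian process, with probability at least $1-\alpha$,
$$
  |T_h-(N-h)K(h)|\le\alpha^{-2}\left(100D\sqrt x+50M_Xx\right)
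  \quad\text{for all }0\le h<N .
$$
For fixed $\alpha$ and a bounded spectral density, the right side is
$O_\P(\sqrt{N\log N})$.
\end{proposition}

\section{Choice of Symmetry Group}
\label{sec:group}

By Theorem~\ref{thm:nogroup}, no group acts usefully on the data. Symmetry
can still be imposed on the noise in a linear process
$$
  X_t=\sum_{j\in\mathbb Z}\psi_j\veps_{t-j},\qquad 0<\sum_j\psi_j^2<\infty,
$$
with the filter $\psi$ unknown. The three groups of \cite{BK} give similar
tests of white noise in their simulations. For \eqref{hyp}, they differ
completely.

\begin{theorem}\label{thm:groups}
Let $1\le h<N$.
\begin{enumerate}
\item[(a)] If $N-h\ge512$ and $\alpha\le1/4$, the test of \eqref{hyp} from
Theorem~\ref{thm:main} has level $\alpha$ for all filters and all rotatable
noise sequences with finite positive variance.
\item[(b)] Suppose that a test of \eqref{hyp} has level $\alpha$ for all
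finite filters and all iid symmetric sub-Gaussian noise sequences. Such noise
is both exchangeable and reflectable. Then the power of the test against
every regular Gaussian law is at most $\alpha$.
\end{enumerate}
\end{theorem}

Part (b) is in the tradition of \cite{BS}. Its proof uses the sparse noise
device behind the description of the closure of linear processes by
\cite{BB}; see \cite{BM} for related consequences for testing. The noise in
that proof has unbounded kurtosis. Once the kurtosis is bounded, inference
that is uniform over all filters is possible again, with no symmetry at all,
although we then obtain the rate and not Bartlett's constant.

\begin{theorem}\label{thm:kurt}
Let the $\veps_t$ be independent with mean zero, variance one and
$\E\veps_t^4\le\kappa$. For every filter, $0\le h<N$ and $x,\delta>0$,
$$
  \P\left(|T_h-(N-h)K(h)|>xD\right)\le
  \frac{8\kappa}{x^2\delta^2}+3\sqrt\delta+\frac{30\kappa^2}{\delta^2\sqrt N}.
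$$
Furthermore, $\E D^2\le3\kappa\HS\Sigma^2$.
\end{theorem}

Choosing $\delta$ small and then $x$ large gives a level $\alpha$ test for
all $N\ge N_0(\alpha,\kappa)$, where $N_0$ does not depend on the filter.

\section{Summary of Results}

Zero autocorrelation at a single lag cannot be tested by group invariance
when the other lags are unrestricted. For Gaussian series, it can be tested
in finite samples by a closed form statistic, with no assumption on the
dependence and no first order loss of power. The same holds for the mean of
every quadratic form of a stationary Gaussian vector process. The cost of
this robustness appears at small significance levels, and we have determined
it up to logarithmic factors.

Two questions are left open. The first is how far the constant in
\eqref{eqn:main} can be reduced, which decides the sample sizes at which the
test becomes practical. The second is whether Bartlett's constant can be
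attained uniformly over all filters for non-Gaussian noise of bounded
kurtosis.

\appendix
\section{Technical Results and Proofs}

For a random variable, $\lVert\cdot\rVert_2$ is the $L^2$ norm. We often use
that $|g|$ has density at most $0.8$ when $g$ is standard normal.

\subsection{Proofs from Section~\ref{sec:quad}}

\begin{proof}[Proof of Theorem~\ref{thm:nogroup}]
Let $\mathcal T_0$ be the space of symmetric $N\times N$ Toeplitz matrices
whose $h$th diagonal vanishes. Its positive definite elements form a nonempty
open subset, and each is the covariance matrix of a regular null law
$P_\Sigma$. A Borel bijection that preserves two equivalent measures
preserves their likelihood ratio almost everywhere. Write $y=\pi(x)$. The
pair $(P_{2I},P_I)$ gives $\lVert y\rVert=\lVert x\rVert$, and the pair
$(P_\Sigma,P_I)$ then gives $y^\top\Sigma^{-1}y=x^\top\Sigma^{-1}x$. For
almost every $x$, this holds on a countable dense set of positive definite
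$\Sigma\in\mathcal T_0$. Multiplying by $\det\Sigma$ gives a polynomial
identity, so
\begin{equation}\label{eqn:adj}
  y^\top\operatorname{adj}(\Sigma)y=x^\top\operatorname{adj}(\Sigma)x
  \quad\text{for all }\Sigma\in\mathcal T_0 .
\end{equation}

Let $V_\pm=\{v\in\R^N:Jv=\pm v\}$, and identify $v$ with the polynomial
$\sum_tv_tz^{t-1}$. The roots of such a polynomial are invariant under
$z\mapsto1/\bar z$. Hence, every $v\in V_\pm$ close to $z^{N-1}\pm1$ has
$N-1$ simple roots $e^{i\lambda_j}$ on the unit circle. After removing
finitely many proper subspaces, we are left with a nonempty open subset of
$V_\pm$ on which also $\cos(h\lambda_j)\ne0$ for every $j$.

Fix $v$ in this subset. Since $N-1\ge3$, its roots fall into at least two
classes under conjugation. So there are nonzero real weights $c_j$, equal on
conjugate roots, with $\sum_jc_j\cos(h\lambda_j)=0$. The matrix with entries
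$\Sigma_{st}=\sum_jc_je^{i(s-t)\lambda_j}$ lies in $\mathcal T_0$. It equals
$V\operatorname{diag}(c_j)V^*$ for an $N\times(N-1)$ Vandermonde matrix $V$
of full rank. Thus it has rank $N-1$, its kernel is spanned by $v$, and its
adjugate is a nonzero multiple of $vv^\top$.

By \eqref{eqn:adj}, $(v^\top y)^2=(v^\top x)^2$ on an open subset of $V_\pm$,
and hence on all of $V_\pm$. The projections of $x$ and $y$ on each of $V_+$
and $V_-$ therefore agree up to sign, which means $y\in\{\pm x,\pm Jx\}$.
Every symmetric Toeplitz matrix commutes with $J$, so $\pi$ preserves
$dP_\Sigma/dP_I$ for every regular law $P_\Sigma$. Since $\pi$ preserves
$P_I$, it preserves $P_\Sigma$. The randomization hypothesis thus holds under
each regular alternative, and the test rejects there with probability at most
$\alpha$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:shift}}

As $4L\le m/8$ for $m\in\mathcal M$, the weights satisfy
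\begin{equation}\label{eqn:weights}
  w_k\le\frac{32}{7m},\qquad W:=\sum_{k=L}^{m-1}w_k\le\frac{16}7,\qquad
  W\to2\ \text{ as }m\to\infty .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By Isserlis' formula, $\Var B_{\ell,k}=p(0)+p(k)$ for all $k\in\mathbb Z$,
where
\begin{equation}\label{eqn:p}
  p(k)=\sum_{s,t=1}^\ell\tr\{Q\gamma(s-t-k)Q\gamma(s-t+k)^\top\}.
\end{equation}
In particular, $\sigma_\ell^2=2p(0)$. Let $Z'$ be an independent copy of $Z$.
The sequence $k\mapsto\sum_{t=1}^\ell Z_{t-k}^\top QZ'_{t+k}$ is stationary,
and its autocovariance is $p$. Therefore $p$ is even, $|p(k)|\le p(0)$, and
$\sum_{|k|<m}(m-|k|)p(k)\ge0$. It follows that
$$
  \sum_{|k|<m}(m-|k|)\Var B_{\ell,k}\ge m^2p(0).
$$
The terms with $|k|<L$ contribute at most $4Lm\,p(0)$. Removing them gives
$\sum_{k=L}^{m-1}w_k\Var B_{\ell,k}\ge2p(0)$, and so $\rho\ge\sigma_\ell$.

For the second claim, write $B_{\ell,k}=G^\top A_kG$ with
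$$
  A_k=\Gamma^{1/2}E_k\Gamma^{1/2},\qquad
  E_k=\frac12\sum_{t=1}^\ell(e_te_{t+k}^\top+e_{t+k}e_t^\top)\otimes Q .
$$
The $E_k$ are orthogonal in the Hilbert-Schmidt inner product, with
$\OP{E_k}\le1$ and $\HS{E_k}^2\le\ell/2$. Hence $\OP{A_k}\le\Lambda$, and by
\eqref{eqn:weights} the largest eigenvalue $v^2$ of the Gram matrix of the
matrices $\sqrt{w_k}A_k$ is at most $(16/7)\Lambda^2\ell/m$. Put
$$
  \mu_k=\tr A_k,\qquad a=\sum_kw_k\HS{A_k}^2,\qquad b=\sum_kw_k\mu_k^2,
$$
so that $\rho^2=b+2a$.

Let $\mathcal I_q$ denote the multiple Wiener integral of order $q$. Then
$B_{\ell,k}=\mu_k+\mathcal I_2(A_k)$, and
$\mathcal I_2(A)^2=\mathcal I_4(A\otimes A)+4\mathcal I_2(A^2)+2\HS A^2$.
Integrals of different orders are orthogonal, and
$\E\mathcal I_q(F)^2\le q!\lVert F\rVert^2$ \citep[Section~2.7]{NP}. Thus
\begin{align*}
  \Var R_{\ell,m}^2
  &\le2\Big\lVert2\sum_kw_k\mu_kA_k+4\sum_kw_kA_k^2\Big\rVert_{\mathrm{HS}}^2
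     +24\sum_{j,k}w_jw_k\langle A_j,A_k\rangle^2\\
  &\le2\left(2v\sqrt b+4\Lambda\sqrt{Wa}\right)^2+24v^2a
   \ \le\ (20v^2+16W\Lambda^2)\rho^2 ,
\end{align*}
where the last step is the Cauchy-Schwarz inequality. Since $\ell+m\le n$,
this is at most $49\Lambda^2\rho^2n/m$. The case $\rho=0$ is trivial, and
otherwise $|R_{\ell,m}-\rho|\le|R_{\ell,m}^2-\rho^2|/\rho$ finishes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:period}]
Let $F(\lambda)=n^{-1/2}\sum_tZ_te^{-it\lambda}$. The matrix $\Gamma^\circ$
of Lemma~\ref{lem:fejer} has blocks
$\int e^{i(s-t)\lambda}\,\E F(\lambda)F(\lambda)^*$. Therefore
$$
  \Lambda\le2\OP{\Gamma^\circ}\le2\max_\lambda\OP{\E F(\lambda)F(\lambda)^*}.
$$
So there are $\lambda$ and a unit vector $y\in\mathbb C^d$ with
$\E|y^*F(\lambda)|^2\ge\Lambda/2$. Either the real or the imaginary part of
$y^*F(\lambda)$ has variance at least $\Lambda/4$. That part is a linear
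function of $G$, and its square is at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma=0$, there is nothing to prove, so let $\sigma,\Lambda>0$. Let
$g=\langle u,G\rangle$ with $u$ from Lemma~\ref{lem:period}, and write
$z=z_\alpha\ge1$. For $m\in\mathcal M$, write $\epsilon=m/n\le1/2$. We first
separate $g$ from all other randomness. We then show that the coverage gained
when $g$ is of ordinary size outweighs all the losses.

\emph{Step 1: resampling one coordinate.}
Let $\tilde g$ be an independent standard normal variable, and put
$G^\circ=G-gu$ and $\tilde G=G^\circ+\tilde gu$. Then $\tilde G$ is standard
normal and independent of $g$. For symmetric $A$ with $\OP A\le\Lambda$, let
$a=u^\top Au$ and $y=\langle Au,G^\circ\rangle$, so that
$a^2+\E y^2\le\Lambda^2$. We have
$$
  G^\top AG-\tilde G^\top A\tilde G=(2gy+ag^2)-(2\tilde gy+a\tilde g^2).
$$
Here $|2gy|\le2\Lambda g^2+y^2/(2\Lambda)$, with
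$\lVert y^2/(2\Lambda)\rVert_2\le\Lambda$, and
$\lVert2\tilde gy+a\tilde g^2\rVert_2^2=4\E y^2+3a^2\le4\Lambda^2$. Hence
\begin{equation}\label{eqn:resample}
  |G^\top AG-\tilde G^\top A\tilde G|\le3\Lambda(g^2+\zeta_A),
\end{equation}
where $\zeta_A\ge0$ is a function of $\tilde G$ with
$\lVert\zeta_A\rVert_2\le1$.

A tilde will mark a statistic computed from $\tilde G$. By
\eqref{eqn:resample} and the triangle inequality,
$$
  R_{\ell,m}\ge\tilde R_{\ell,m}-3\Lambda\sqrt Wg^2
  -3\Lambda\Big(\sum_kw_k\zeta_{A_k}^2\Big)^{1/2}.
$$
Apply Lemma~\ref{lem:shift} to $\tilde R_{\ell,m}$ with $\ell=n-m$ and
$\ell=m$. Since $3\sqrt W\le5$ and $\sigma\le\sigma_{n-m}+\sigma_m$, we get
$$
  S_m\ge\sigma-\Lambda(10g^2+\xi_m),\qquad
  \lVert\xi_m\rVert_2\le14\epsilon^{-1/2}+10\le22\epsilon^{-1/2},
$$
with $\xi_m\ge0$ a function of $\tilde G$. Also, \eqref{eqn:resample} gives
$|T-\tilde T|\le3\Lambda(g^2+\zeta)$ with $\lVert\zeta\rVert_2\le1$. Define
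$$
  \xi=\frac1{35}\max_{m\in\mathcal M}\epsilon\Big(\frac32\xi_m+3\zeta\Big),
  \qquad \beta=\frac{35\Lambda}\sigma,\qquad \tau=\frac{7\beta}{\alpha^2},
  \qquad b=\min(1,\beta)^{1/4}.
$$
The variable $\xi$ is independent of $g$. The values of $\epsilon$ sum to at
most one, so $\lVert\xi\rVert_2\le(33+3/2)/35<1$. By Lemma~\ref{lem:period},
the second term in \eqref{eqn:main} is at least
$250\alpha^{-2}\epsilon^{-3}\Lambda g^2$. The $g^2$ terms lost above total at
most $18\Lambda g^2\le5\alpha^{-2}\epsilon^{-3}\Lambda g^2$. Therefore
\begin{equation}\label{eqn:lower}
  \hat\sigma_\alpha-|T-\tilde T|\ge\sigma\inf_{0<\epsilon\le1/2}
  \left\{1+\epsilon+\tau g^2\epsilon^{-3}-\beta\xi/\epsilon\right\}.
\end{equation}

\emph{Step 2: the event on which the correction is too small.}
Let $\mathcal B$ be the event that
$\beta\xi/\epsilon>(\epsilon+\tau g^2\epsilon^{-3})/2$ for some
$\epsilon\in(0,1/2]$. On $\mathcal B$,
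$$
  \tau g^2<2\beta\xi\epsilon^2-\epsilon^4\le\min(\beta\xi/2,\ \beta^2\xi^2),
$$
and so $|g|\le7^{-1/2}\alpha\min(\sqrt\xi,\sqrt\beta\,\xi)$. By independence,
\begin{equation}\label{eqn:bad}
  \P(\mathcal B)\le0.8\cdot7^{-1/2}\alpha\min(1,\sqrt\beta)\le0.31\,\alpha b .
\end{equation}
Outside $\mathcal B$, \eqref{eqn:lower} gives
\begin{equation}\label{eqn:good}
  \hat\sigma_\alpha-|T-\tilde T|\ge\sigma(1+s),\qquad
  s:=\max\left\{4\tau g^2,\ \tfrac12(\tau g^2)^{1/4}\right\},
\end{equation}
because $\epsilon^{-3}\ge8$ and
$\max(\epsilon,\tau g^2\epsilon^{-3})\ge(\tau g^2)^{1/4}$. Let
$U=(\tilde T-n\theta)/\sigma$, which is independent of $s$. As $z\ge1$,
\begin{equation}\label{eqn:split}
  \P(|T-n\theta|>z\hat\sigma_\alpha)\le\P(\mathcal B)+\P\{|U|>z(1+s)\}.
\end{equation}

\emph{Step 3: normal approximation.}
We can write $U=\sigma^{-1}\sum_i\mu_i(g_i^2-1)$ with $g_i$ iid standard
normal, $|\mu_i|\le\Lambda$ and $2\sum_i\mu_i^2=\sigma^2$. For a variable of
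unit variance in the second Wiener chaos, the total variation distance to
$\mathcal N(0,1)$ is at most $2\{\Var(\lVert\nabla U\rVert^2/2)\}^{1/2}$
\citep[Theorem~5.2.6]{NP}. Here, that bound is
$2(8\sum_i\mu_i^4)^{1/2}/\sigma^2\le4\Lambda/\sigma\le\beta/8$. Combining it
with Chebyshev's inequality,
$$
  \P(|U|>x)\le2\Phi(-x)+\min(q,x^{-2}),\qquad q:=\min(1,\beta/8).
$$
Since $\Phi(-z-t)\le\Phi(-z)e^{-zt}$ for $t\ge0$, conditioning on $g$ yields
$$
  \P\{|U|>z(1+s)\}\le\alpha\,\E e^{-s}+\E\min\{q,(4\tau g^2)^{-2}\}.
$$
The second term is at most
$$
  0.8\int_0^\infty\min\{q,(4\tau t^2)^{-2}\}\,dt
  =\frac8{15}q^{3/4}\tau^{-1/2}
  =\frac8{15}\alpha q^{1/4}\Big(\frac q{7\beta}\Big)^{1/2}
  \le0.08\,\alpha b .
$$
For the first term, $\alpha\le1/4$ gives $\tau\ge112\beta$. The event
$|g|\ge1/4$ has probability at least $0.8$, and on it
$s\ge(7\beta)^{1/4}/2\ge0.8b$. By concavity,
$1-e^{-0.8b}\ge(1-e^{-0.8})b\ge0.55b$. Hence $\E e^{-s}\le1-0.44b$.

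With \eqref{eqn:bad}, the right side of \eqref{eqn:split} is therefore at
most $\alpha(1-0.44b+0.31b+0.08b)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Since $|\E B_{\ell,k}|\le\ell\HS{\gamma(k)}$, we have
\begin{equation}\label{eqn:ER}
  \E R_{\ell,m}^2\le\frac{5n^2}m\sum_{k=L}^{m-1}\HS{\gamma(k)}^2
  +\sum_{k=L}^{m-1}w_k\{p(0)+p(k)\}.
\end{equation}
Let $f=\E I$, whose Fourier coefficients are $(1-|k|/n)_+\tr\gamma(k)$.

(a) Take the largest $m\in\mathcal M$, so that $n/m<4$. The first term of
\eqref{eqn:ER} is at most $20\HS\Gamma^2$, and the second is at most
$W\sigma_\ell^2\le2W\HS\Gamma^2$. So $\E S_m\le10\HS\Gamma$. By
Lemma~\ref{lem:M}, $\E M^2\le12n\int f^2\le12d\HS\Gamma^2$. This proves (a).

(b) Convergence in $\ell^2$ implies that
$r(j)^2:=\sup_n\sum_{|k|\ge j}\HS{\gamma_n(k)}^2$ tends to zero as
$j\to\infty$, after discarding finitely many $n$. Splitting the sum at a
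fixed $j$ and applying the Cauchy-Schwarz inequality gives
$\sum_{|k|<n}\HS{\gamma_n(k)}=o(\sqrt n)$. Hence $\Lambda$ and $\max f$ are
both $o(\sqrt n)$. As $\int f^2=O(1)$, Lemma~\ref{lem:M} gives
$$
  \E M^4\le840\,n(\max f)^2\int f^2=o(n^2).
$$
By \eqref{eqn:p}, $\sigma_\ell^2/\ell\to\omega^2$ when $\ell,n\to\infty$. So
$\Lambda/\sigma\to0$, and the bound in Step 3 above proves asymptotic
normality. Also, \eqref{eqn:bad} and \eqref{eqn:good} show that
$\P(\hat\sigma_\alpha<\sigma)\to0$.

For the upper bound, fix $\epsilon\in(0,1/2)$, and choose $m\in\mathcal M$
with $\epsilon n/2<m\le\epsilon n$. Then $L\to\infty$, so the first term of
\eqref{eqn:ER} is $o(n)$. Since $\max(|j-k|,|j+k|)\ge k$ for all $j$,
\eqref{eqn:p} gives $|p(k)|\le2n\,r(0)r(L)=o(n)$ uniformly in $k\ge L$. As
$W\to2$, we get $\E R_{\ell,m}^2\le\ell\omega^2+o(n)$ for
$\ell\in\{m,n-m\}$. Therefore
$$
  \limsup_n\E\hat\sigma_\alpha/\sqrt n\le(1+\epsilon)(1+\sqrt\epsilon)\,\omega .
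$$
Let $\epsilon\to0$. A nonnegative sequence that is at least $\omega-o_\P(1)$
and has mean at most $\omega+o(1)$ converges to $\omega$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Add to $X$ an independent Gaussian process with autocovariance
$s\cos(k\lambda)$, where $s\ge0$. Its covariance matrix $\Delta$ has trace
$Ns$ and rank at most two, or at most one if $\lambda\in\{0,\pi\}$. As
$(\Sigma+\Delta)^{-1}\preceq\Sigma^{-1}$, comparing the two densities gives
\begin{equation}\label{eqn:lr}
  \E_\Sigma\varphi\le\det(I+\Sigma^{-1}\Delta)^{1/2}\,
  \E_{\Sigma+\Delta}\varphi\quad\text{for all }\varphi\ge0 .
\end{equation}

(a) Take $s=|K(h)|$. Take $\lambda=0$ if $K(h)<0$. Otherwise take
$\lambda=\pi$ for odd $h$ and $\lambda=\pi/h$ for even $h$. The new process
satisfies \eqref{hyp}. The eigenvalues of $\Sigma^{-1}\Delta$ are nonnegative
and sum to at most $Ns/c$, so \eqref{eqn:lr} gives both bounds.

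(b) Take $\lambda=0$ and
$s=\{(2\alpha)^{-2}-1\}/\mathbf 1^\top\Sigma^{-1}\mathbf 1$. By
\eqref{eqn:lr}, under $\Sigma$ the interval misses $K(h)+s$ with probability
at most $1/2$. It misses $K(h)$ with probability at most $1/4$. Finally,
$(2\alpha)^{-2}-1\ge1/(6\alpha^2)$.

The last statement follows from Lemma~\ref{lem:MA}, applied to the laws used
above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Here $\max f=O(1)$, $\HS\Gamma=O(\sqrt n)$, $\omega>0$, and
$\Sigma\succeq cI$ with $c$ independent of $N$. Lemma~\ref{lem:M} with
$j=\lceil\log n\rceil$ gives $\E M=O(\log n)$. If $a<1/4$, then
$\alpha^{-2}\E M=o(\sqrt n)$, and the proof of Theorem~\ref{thm:length}(b)
applies unchanged. For any $a$, the largest $m\in\mathcal M$ gives
$\E\hat\sigma_\alpha=O(\sqrt n+\alpha^{-2}\log n)$, while
$z_\alpha=O(\sqrt{\log n})$. This proves the upper bound in (b). As
$T/n\to K(h)$ in probability, it also proves the first claim of (c). The
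remaining claims follow from Theorem~\ref{thm:floor} and
$\mathbf 1^\top\Sigma^{-1}\mathbf 1\le N/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Assume $K(0)>0$. Each $T_h-\E T_h$ has the form $\sum_i\mu_i(g_i^2-1)$ with
$\sum_i\mu_i^2\le\HS\Sigma^2$ and $|\mu_i|\le\OP\Sigma$. For $2|t|<1$, we
have $\log\E e^{t(g^2-1)}\le t^2/(1-2|t|)$. The Chernoff argument of
\cite{LM} then gives
$$
  \P\left(|T_h-\E T_h|>2\HS\Sigma\sqrt x+2\OP\Sigma x\right)\le2e^{-x},
$$
and these bounds sum over $h$ to $\alpha/3$.

The variable $Y$ of Lemma~\ref{lem:D} is a convex combination of independent
$\chi^2(1)$ variables. Hence
$\P(Y\le\delta)\le\sqrt e\,\E e^{-Y/(2\delta)}\le\sqrt{e\delta}$. Taking
$\delta=\alpha^2/25$ shows that $\HS\Sigma\le50D/\alpha^2$ except with
probability $\alpha/3$. By Lemma~\ref{lem:period} and
$\P(|g|\le0.4\alpha)\le\alpha/3$, we also have $\OP\Sigma\le25M_X/\alpha^2$
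except with probability $\alpha/3$. The band follows. Its order follows from
$\E D^2\le3\HS\Sigma^2$ and Lemma~\ref{lem:M}; the former holds because
$\E I^2\le3f^2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:group}}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
(a) By Freedman's theorem, an infinite rotatable sequence is an iid standard
normal sequence multiplied by an independent random scale \citep{KALL}. The
event $|T|>z_\alpha\hat\sigma_\alpha$ is unchanged by a nonzero scale and
does not occur at scale zero. So Theorem~\ref{thm:main} applies.

(b) By Lemma~\ref{lem:MA}, we may take the alternative to be a regular
Gaussian moving average, with unit noise variance and a filter $\psi$
supported on $\{0,\ldots,q\}$, where $q\ge h$. Let $K$ and $\Sigma$ refer to
this process. Let $\chi$ be the filter with $\chi_0=1$, $\chi_h=-K(h)$ and
all other entries zero. Let the noise be iid, equal to a standard normal
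variable with probability $p$ and to zero otherwise.

Form one long filter by placing $p^{-1/2}\chi$ at offset $0$ and a copy of
$(rp)^{-1/2}\psi$ at each offset $i(N+q)$, $i=1,\ldots,r$. Different pieces
are at distance at least $N>h$. The autocovariance at lag $h$ is therefore
$-K(h)+K(h)=0$, so this process satisfies the null.

The pieces act on disjoint noise variables in producing $X_1,\ldots,X_N$. The
contribution of $\chi$ vanishes with probability at least $1-2Np$. Given the
positions of the nonzero noise variables, the contribution of the other
pieces is Gaussian. Its covariance matrix is an average of $r$ iid matrices
with mean $\Sigma$, and so tends to $\Sigma$ as $r\to\infty$. Since $\Sigma$
is nonsingular, this contribution tends to $\mathcal N(0,\Sigma)$ in total
variation. The power at $\Sigma$ is thus at most $\alpha+2Np$. Let $p\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kurt}]
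Use the notation of Lemma~\ref{lem:D}. A linear form $V$ in the noise
satisfies $\E V^4\le3\kappa(\E V^2)^2$. By Minkowski's inequality,
$\E I^2\le3\kappa f^2$, which gives the bound on $\E D^2$. Next,
$T_h=\veps^\top A\veps$ with $A$ symmetric and $\HS A\le\HS\Sigma$, so
$\Var T_h\le2\kappa\HS\Sigma^2$. By Lemma~\ref{lem:D} and Chebyshev's
inequality, the probability in the theorem is at most
$8\kappa(x\delta)^{-2}+\P(Y\le\delta)$.

Write $Y=\lVert PX\rVert^2$ for a real matrix $P$. Let $G$ be an independent
standard normal vector, and write $G^\top PX=\sum_jv_j\veps_j$. Then $(v_j)$
is a mean zero Gaussian sequence, and $b_j^2:=\E v_j^2$ satisfies
$\sum_jb_j^2=\E Y=1$.

We first show that stationarity makes every $b_j$ small. The number $b_j$ is
the norm of $a_j(\lambda)=\sum_{t=1-j}^{N-j}\psi_te^{-it\lambda}$ in $L^2$
with weight $f/(N\int f^2)$. Since $\int f=K(0)$, this weight has total mass
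at most $1/\{NK(0)\}$. The difference $a_{j+l}-a_j$ has at most $2l$ terms,
so $|a_{j+l}-a_j|^2\le2lK(0)$. Hence $|b_{j+l}-b_j|^2\le2l/N$, and
$b_{j+l}\ge b_j/2$ for $0\le l\le Nb_j^2/8$. Summing squares gives
$Nb_j^4/32\le1$, so $b_j^2\le6/\sqrt N$.

Let $\phi_j$ be the characteristic function of $\veps_j$, and let $\veps_j'$
be an independent copy. Then
$|\phi_j(t)|^2=\E\cos\{t(\veps_j-\veps_j')\}\le1-t^2+\kappa t^4/3$. So
$|\phi_j(t)|\le e^{-t^2/3}$ when $\kappa t^2\le1$. It follows that
\begin{align*}
  \E e^{-Y/(2\delta)}=\E\prod_j\phi_j(v_j/\sqrt\delta)
  &\le\E e^{-\lVert v\rVert^2/(3\delta)}+\sum_j\P(\kappa v_j^2>\delta)\\
  &\le\Big(1+\frac2{3\delta}\Big)^{-1/2}+\frac{3\kappa^2}{\delta^2}\sum_jb_j^4
  \le\sqrt{\frac{3\delta}2}+\frac{18\kappa^2}{\delta^2\sqrt N}.
\end{align*}
Multiplying by $\sqrt e$ bounds $\P(Y\le\delta)$ as required.
\end{proof}

\subsection{Technical Results}

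\begin{lemma}\label{lem:fejer}
For a mean zero, second order stationary process, let $\Gamma^\circ$ have
blocks $(1-|s-t|/n)\gamma(s-t)$, $1\le s,t\le n$. Then
$\Gamma\preceq2\Gamma^\circ$.
\end{lemma}

\begin{proof}
Choose $j$ uniformly from $\{1,\ldots,n\}$, independently of the process, and
change the sign of $Z_t$ for all $t<j$. The covariance matrix of the
resulting vector has blocks $(1-2|s-t|/n)\gamma(s-t)$, and so equals
$2\Gamma^\circ-\Gamma$.
\end{proof}

\begin{lemma}\label{lem:M}
For a mean zero stationary Gaussian process, $f=\E I$ and an integer $j\ge1$,
$$
  \E M^j\le2jn\,(2j-1)!!\int f^j .
$$
\end{lemma}

\begin{proof}
The function $I^j$ is a nonnegative trigonometric polynomial with at most
$2jn$ coefficients, each bounded in modulus by $\int I^j$. So
$M^j\le2jn\int I^j$. As $I(\lambda)$ is a sum of squares of mean zero
Gaussian variables, Minkowski's inequality gives
$\E I(\lambda)^j\le(2j-1)!!f(\lambda)^j$.
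\end{proof}

\begin{lemma}\label{lem:D}
Let $X_1,\ldots,X_N$ be mean zero and second order stationary with $K(0)>0$,
periodogram $I$ and $f=\E I$. Then $D^2=N\int I^2$ and
$N\int f^2\le\HS\Sigma^2$. The variable $Y=\int If/\int f^2$ is a nonnegative
quadratic form in $X$ with mean one, and $D\ge Y\HS\Sigma/2$.
\end{lemma}

\begin{proof}
The first two claims follow from Parseval's identity. By the Cauchy-Schwarz
inequality, $D\ge Y(N\int f^2)^{1/2}$. By Lemma~\ref{lem:fejer},
$\HS\Sigma^2\le2\tr(\Sigma\Sigma^\circ)$, so
$\HS\Sigma\le2\HS{\Sigma^\circ}$. Finally,
$\HS{\Sigma^\circ}^2\le N\sum_{|k|<N}(1-|k|/N)^2K(k)^2=N\int f^2$.
\end{proof}

\begin{lemma}\label{lem:MA}
Every regular Gaussian law on $\R^N$ is the law of $N$ consecutive values of
a Gaussian finite moving average.
\end{lemma}

\begin{proof}
For a large integer $q$, the Toeplitz matrix with entries $K(k)/(1-|k|/q)$,
$|k|<N$, is positive definite. It therefore extends to an autocovariance $K'$
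on $\mathbb Z$. The product $(1-|k|/q)_+K'(k)$ is a finitely supported
autocovariance that agrees with $K$ for $|k|<N$. By the Fej\'er-Riesz
theorem, it is that of a finite moving average.
\end{proof}

\end{document}
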